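# THE COST OF REMOVING RAYS FROM COMPLEMENTARITY ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lemke's algorithm for the linear complementarity problem $w=Mz+q$, $w,z\ge0$, $w^Tz=0$ fails when it meets a secondary ray. Todd showed that one artificial complementary pair turns rays into undesirable solutions, from which the search can be restarted. We ask when artificial pairs can remove the secondary rays altogether, for all $q$ at once and without changing the solutions, and at what cost. We answer both questions for $R_0$-matrices, which include almost all matrices.

With generic covering vectors, the least attainable number of secondary rays is $|\deg M-1|$. For rational $M$ of degree one, the least encoding length of a ray-free enlargement is polynomially equivalent (allowing for the length of the data) to the least size of a Boolean circuit that joins the secondary rays, by paths, in pairs of opposite index. Unless the polynomial hierarchy collapses, this length is not polynomially bounded, even for symmetric matrices with entries $-1,0,2$.

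Restarting needs no such enlargement. Under the usual non-degeneracy assumptions, Todd's first algorithm succeeds for every $R_0$-matrix of non-zero degree with non-negative off-diagonal entries. This class contains the hard matrices above.

## 1. Introduction

Given an $n\times n$ matrix $M$ and an $n$-vector $q$, the linear complementarity problem $\mathrm{LCP}(M,q)$ asks for $w,z$ with

$$w=Mz+q,\qquad w\ge0,\quad z\ge0,\quad w^Tz=0. \tag{1}$$

There are two standard ways of proving that (1) has a solution. One is to show that Lemke's algorithm [15] cannot end in a secondary ray. The other is to show that a certain map has non-zero degree; see [4, 11], and [18] for recent examples. The first comes with an algorithm, while the second applies to more matrices. We determine how far artificial variables close the gap between them.

Throughout, $M$ is an **$R_0$-matrix**: the only solution of $\mathrm{LCP}(M,0)$ is $z=0$. This holds whenever all principal minors are non-zero. With $y=w-z$, problem (1) becomes

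$$f(y)=q,\qquad\text{where } f(y)=y^+-My^-, \tag{2}$$

and the $R_0$ condition says that $f$ is proper. We write $e$ for a vector of ones.

A solution in which $z$ has support $S$ is *non-degenerate* if $w+z>0$ and $\det M_{SS}\ne0$. Its *index* is the sign of this determinant, taken to be $+1$ for $S=\emptyset$. Call $q$ *generic* if all its solutions are non-degenerate. We use the following standard facts [4, 11]. Every $q$ outside finitely many hyperplanes is generic. Near a generic $q$, the supports of the solutions do not change. The sum of their indices is the same for all generic $q$; it is the *degree* $\deg M$.

A *covering vector* is a generic $d>0$. Lemke's algorithm replaces $q$ by $q+dz_0$ and follows a path from $z_0=\infty$. The unbounded edges of this system correspond to the solutions of $\mathrm{LCP}(M,d)$, whatever $q$ may be (Lemma 2). We therefore call these solutions the *rays* of $(M,d)$, and name them by their supports. The ray $\emptyset$ is *primary* and the others are *secondary*. A ray is positive or negative according to its index. Matrices with no secondary ray for some $d$ are known as regular [4, 13].

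Todd [23] bordered $M$ with one row and column, placing a large constant $k$ on the right-hand side. Each ray then becomes an "undesirable" complementary solution, from which new paths can be started. He asked what further classes of matrices can be solved in this way. For bimatrix games he found a formulation with no undesirable solution except the starting point. We ask for which matrices a larger border can achieve the same.

**Definition.** A *completion* of $M$ is an $R_0$-matrix $\hat M$ with $M$ as leading principal submatrix, together with a vector $r>0$, such that for every $q$ and all sufficiently large $k$,

$$\text{the solutions of }\mathrm{LCP}(\hat M,(q,kr))\text{ are exactly the }(z,0)\text{ with }z\text{ solving (1).} \tag{3}$$

A *ray-free completion* is a completion together with a covering vector $\hat d$ for which $\hat M$ has no secondary ray. For rational data, its *length* is the binary encoding length of $(\hat M,r,\hat d)$.

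The closest earlier results known to us concern games. Von Schemde and von Stengel [21] proved that an equilibrium of a non-degenerate bimatrix game has index $+1$ exactly when added strategies can make it unique. Govindan, Laraki and Pahl [9] extended this to isolated equilibria of finite games. The degree-one case of our Theorem 1 is a counterpart of these results, and is a form of Hopf's degree theorem [17]. Our main result, Theorem 2, determines the *size* of the enlargement up to a polynomial, even when there are exponentially many rays. Its role resembles that of Yannakakis's theorem [26] for linear programming formulations.

Adler and Verma [1] reduced the classical Lemke-solvable classes directly to bimatrix games. We will see that matrices of degree one have such a reduction too, but not an efficient one unless the polynomial hierarchy collapses.

In §2 we state the two main theorems and prove their easier halves. In §3 we construct the completions. In §4 we give a class of matrices on which Todd's algorithm succeeds, and use it to bound the length of completions from below. In §5 we turn to bimatrix games.

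## 2. The Completions

**Lemma 1.** *Let $\hat M$ be an $R_0$-matrix with leading principal submatrix $M$, and let $r>0$. Then $(\hat M,r)$ is a completion if and only if $\mathrm{LCP}(\hat M,(0,r))$ has only the zero solution. In that case, for every $(q,r')$ near $(0,r)$, the solutions of $\mathrm{LCP}(\hat M,(q,r'))$ are the $(z,0)$ with $z$ solving (1). Moreover $\deg\hat M=\deg M$.*

**Proof.** Necessity is (3) with $q=0$. Conversely, assume the condition and let $(q,r')\to(0,r)$. By properness, all solutions of the enlarged problem tend to the zero solution. Their artificial $w$-variables are then positive, so their artificial $z$-variables vanish. Likewise the solutions $z$ of (1) tend to $0$, so each $(z,0)$ satisfies the artificial rows strictly. Homogeneity gives (3). For generic $q$, corresponding solutions are non-degenerate and have the same index. ∎

The next lemma is the orientation principle of Todd [24] and Eaves and Scarf [6]; we prove the form we need. For $S\subseteq\{1,\dots,n\}$, let the $i$th column of $B_S$ be that of $-M$ if $i\in S$, and that of $I$ otherwise. Put

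$$L_S=\{(x,z_0)\ge0:\ B_Sx-dz_0=q\}.$$

Say that $q$ is in *general position* if it is not a linear combination of fewer than $n$ columns of $(I,-M,-d)$.

**Lemma 2.** *Let $d$ be a covering vector and let $q$ be in general position. Each non-empty $L_S$ is a segment or a half-line, and $L_S$ is a half-line exactly when $S$ is a ray. These sets can be oriented to form disjoint directed paths and cycles. The paths begin at the positive solutions of (1) and the negative rays. They end at the negative solutions and the positive rays.*

**Proof.** At any point of $L_S$, the columns of the positive coordinates span $R^n$. So at most one coordinate is zero, and a zero coordinate is not constant on the line defined by the equations. Hence a non-empty $L_S$ is a proper segment or a half-line.

The direction $(x,z_0)$ of a half-line has $z_0>0$, because $M$ is $R_0$. It therefore gives a solution of $\mathrm{LCP}(M,d)$, which has support $S$ by genericity. Conversely, if $S$ is a ray then $B_S^{-1}(q+dz_0)>0$ for large $z_0$.

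Take the null vector of $(B_S,-d)$ formed from its signed maximal minors, with last component $\det B_S$. Orient $L_S$ by $(-1)^{|S|}$ times this vector. Then $z_0$ changes at the rate $\det M_{SS}$. An endpoint with $z_0=0$ is a solution of (1). An endpoint with $x_i=0$ is shared with $L_{S\triangle\{i\}}$. The minor omitting column $i$ is the same for both sets, while $(-1)^{|S|}$ changes sign. So one set enters this endpoint and the other leaves it. ∎

Lemke's algorithm traces backwards the path that ends in the primary ray. Hence it succeeds whenever there is no negative ray. As usual, other $q$ are handled by lexicographic perturbation.

**Theorem 1.** *Let $M$ be an $R_0$-matrix.*

a) *Every completion of $M$ has at least $|\deg M-1|$ secondary rays for each covering vector.*

b) *Some completion and covering vector have exactly $|\deg M-1|$ secondary rays, all of the same index.*

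*Thus $M$ has a ray-free completion if and only if $\deg M=1$. If $\deg M\ge1$, Lemke's algorithm applied to the completion in (b), with $k$ large, solves (1) for every $q$.*

A principal pivot on $S$ multiplies the degree by the sign of $\det M_{SS}$ [4]. If $\deg M<0$, a pivot on any negative ray therefore makes the degree positive. So Lemke's algorithm, with artificial variables, reaches every $R_0$-matrix of non-zero degree.

To say that $\deg M=1$ is to say that there are equally many positive and negative secondary rays. The cost of a completion depends on how hard it is to exhibit this equality. For $m\ge n$, identify each $S\subseteq\{1,\dots,n\}$ with its incidence vector, padded with zeros to lie in $\{0,1\}^m$.

**Definition.** A *pairing* of a set $\mathcal C$ of secondary rays is a directed graph on $\{0,1\}^m$, with in-degrees and out-degrees at most one, whose sources are the positive members of $\mathcal C$ and whose sinks are the negative members. (Isolated nodes count as neither.) It is given by a Boolean circuit that returns the predecessor and successor of a node, or reports their absence. Its *size* is the size of this circuit, inputs included.

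A pairing thus matches rays by paths, in the manner of the involution principle of Garsia and Milne [8]. The paths may be exponentially long, and need have nothing to do with pivoting.

**Theorem 2.** *There is a polynomial $\pi$ with the following property. Let $M$ be a rational $R_0$-matrix of degree one, let $d$ be a rational covering vector, and let $L$ be their encoding length.*

a) *From a ray-free completion of length $c$, a pairing of all the secondary rays of $(M,d)$ can be computed in time $\pi(c+L)$.*

b) *From such a pairing of size $p$, a ray-free completion can be computed in time $\pi(p+L)$.*

**Proof of Theorems 1(a) and 2(a).** By Lemma 1, the indices of the secondary rays of any completion add up to $\deg M-1$. This proves Theorem 1(a).

Now let $(\hat M,r,\hat d)$ be ray-free, of order $m$. Apply Lemma 2 to it, with right-hand side

$$\hat q=(\varepsilon d,\,r)+(\varepsilon^2,\varepsilon^3,\dots,\varepsilon^{m+1}).$$

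For small $\varepsilon>0$ this is in general position. By Lemma 1 and the genericity of $d$, the supports of its solutions are the rays of $(M,d)$, with the same indices. Draw an arc from $S$ to $S'$ when $L_{S'}$ follows $L_S$.

The only half-line is $L_\emptyset$. Since $\hat q>0$, it runs all the way down to $z_0=0$, so the node $\emptyset$ is isolated. For a secondary ray $S$ of $(M,d)$, the segment $L_S$ has exactly one end at $z_0=0$. Hence $S$ is a source if it is positive, and a sink if it is negative. Every other non-empty $L_S$ has both a predecessor and a successor.

The neighbours of $S$ are found by Gaussian elimination and a lexicographic ratio test, with $\varepsilon$ kept symbolic. This takes polynomial time, and so gives the required circuit. ∎

Parts (b) are proved in §3. Listing the pairs in a table gives a completion of length polynomial in $L$ and the number of rays. It is sometimes possible to do far better.

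**Example 1.** Let $M$ be block diagonal, with $2j$ blocks

$$\begin{pmatrix}-1&2\\2&-1\end{pmatrix}.$$

For any $d>0$, a ray contains at most one index from each block, and each such $S$ is a ray of index $(-1)^{|S|}$. So $\deg M=1$, and there are $9^j-1$ secondary rays. Lemke's algorithm fails for every $d$ and every $q\not\ge0$ (see §4).

Group the blocks in twos. A group has four non-empty patterns of each sign; fix a matching between them. Applying this matching in the first group that $S$ meets gives a pairing. Thus a border of length polynomial in $j$ removes all the secondary rays.

## 3. The Construction

Fix $M$, a covering vector $d$, and a pairing of size $p$ on $\{0,1\}^m$ of some set $\mathcal C$ of secondary rays. Call the rays in $\mathcal C$ *cancelled* and the others *kept*. We first use the pairing to remove the cancelled zeros of $f-d$ by a continuous deformation. We then write the deformation as a border.

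All norms are maximum norms or the induced matrix norms. A positive number is *moderate* if it and its reciprocal are at most $2^{\mathrm{poly}(p+L)}$, for a fixed polynomial. The moderate bounds below can be chosen in advance from $p$ and $L$. If the data are irrational, all statements about size and time are to be ignored.

Put $\nu=n+2m+2$. For $X=(y,a,b,s)\in R^n\times R^m\times R^m\times R$ and $t\in R$, let

$$F(X)=(f(y)-d,\ a,\ b,\ s),\qquad H(X,t)=(F(X),\ t).$$

The zeros of $F$ are the points $X_S=(y_S,0,0,0)$, one for each ray $S$. Choose a moderate $\mu\le1$ such that every coordinate of every $y_S$ has absolute value at least $\mu$. Distinct zeros are then at least $2\mu$ apart. When $y$ is in the closed orthant of $y_S$, we have $F(X)=J_S(X-X_S)$, where $\det J_S=\det M_{SS}$.

Write $\iota_S$ for the index of $S$. We join $J_S$ to $\mathrm{diag}(1,\dots,1,\iota_S)$ by a polygonal path of non-singular matrices, as follows. Gaussian elimination, using only additions of a multiple of one row to another, reaches $\mathrm{diag}(1,\dots,1,\det J_S)$ in polynomial time. Each operation, performed gradually, is a segment on which the determinant is constant. A last segment rescales the last entry. By Cramer's rule, some moderate $\Lambda\ge1$ bounds the norms of all matrices on these paths, of their inverses, and of all the $y_S$.

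The distance from $d$ to a cone $\{B_Sx:x\ge0\}$ not containing it is the positive value of a linear program, and so is moderate. Choose a moderate $\rho\le\mu/(4\Lambda)$ below all these distances. If $\|F(X)\|\le\rho$, then $y$ must lie in the orthant of a ray. Hence

$$\|F(X)\|\le\rho\quad\Longrightarrow\quad\|X-X_S\|\le\Lambda\|F(X)\|\le\mu/4\ \text{ for some ray }S. \tag{4}$$

Let $\omega=(0,\dots,0,1)\in R^\nu$. For $\xi\in R^{\nu-1}$ put

$$\kappa(\xi)=\big((1-\|\xi\|)^+\,\xi,\ \min\{1,\,2\|\xi\|-1\}\big).$$

Then $\|\kappa(\xi)\|\ge1/8$ always, and $\kappa(\xi)=\omega$ for $\|\xi\|\ge1$. The *spot* with centre $X'$ and frame $J$ is the map $X\mapsto\kappa(J(X-X')/\rho)$. If $\|J^{-1}\|\le\Lambda$, it differs from $\omega$ only within distance $\mu/4$ of its centre. Maps that differ from $\omega$ on disjoint sets combine into a single map, equal to $\omega$ elsewhere.

The next lemma is an effective version of Pontryagin's proof of Hopf's theorem [17]. Following a path in two registers $a,b$ is a device from lower bounds for fixed point computation; see [20], which builds on [10].

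**Lemma 3.** *There are maps $P_\tau:R^{\nu-1}\to R^\nu$, for $0\le\tau\le6$, such that:*

a) *$P_0$ consists of the spots with centre $X_S$ and frame $J_S$, for $S\in\mathcal C$, and $P_6\equiv\omega$;*

b) *$\|P_\tau(X)\|\ge1/8$ always, and $P_\tau(X)=\omega$ for $\|X\|\ge\Lambda+2$;*

c) *$P_\tau(X)$ has a moderate Lipschitz constant in $(X,\tau)$, and can be evaluated at rational points in polynomial time.*

**Proof.** There are six steps, each taking one unit of time. Centres move along straight lines.

*Step 1.* For each $S\in\mathcal C$, move the centre from $(y_S,0,0,0)$ to $(y_S,S,S,\iota_S)$.

*Step 2.* Move this centre to $(0,S,S,\iota_S)$, while the frame follows its path to $\mathrm{diag}(1,\dots,1,\iota_S)$.

Call the spot with centre $(0,\sigma,\sigma,\pm1)$ and frame $\mathrm{diag}(1,\dots,1,\pm1)$ the positive or negative spot at the node $\sigma$. We now have a positive spot at each source and a negative spot at each sink.

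*Step 3.* For each node $\sigma$ with both a predecessor and a successor, include the map

$$X\mapsto\kappa\big((y,\ a-\sigma,\ b-\sigma,\ |s|-\lambda)/\rho\big), \tag{5}$$

and increase $\lambda$ from $-1$ to $1$. At $\lambda=-1$ this map is identically $\omega$. At $\lambda=1$ it consists of the positive and negative spots at $\sigma$. There is now a positive spot at the tail of every arc, and a negative spot at its head.

*Step 4.* For each arc $(\sigma,\sigma')$, move the positive spot from $(0,\sigma,\sigma,1)$ to $(0,\sigma,\sigma',1)$.

*Step 5.* Move it on to $(0,\sigma',\sigma',1)$.

*Step 6.* Each head now carries both spots, and there are no others. Remove them by running (5) backwards at each head.

At any $(X,\tau)$, at most one constituent map differs from $\omega$, and the only candidate can be read from $X$:

- in Step 1, from the signs of $y$;
- in Steps 2, 3 and 6, by rounding $a$;
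- in Step 4, from the sign of $s$ and the rounding of $a$;
- in Step 5, from the sign of $s$ and the rounding of $b$.

The circuit tells us whether this candidate is present, and supplies the other end of its arc. So $P_\tau$ is well defined and can be evaluated in polynomial time. Its Lipschitz constant is at most twice the largest for a constituent. Properties (a) and (b) hold by construction. ∎

A *network* is a sequence of gates, each the positive part of an affine function of the inputs and the earlier gates. Its outputs are affine functions of the inputs and gates. Networks can compute maxima and minima, and can simulate Boolean circuits on $0,1$ inputs.

Let $U$ be the set of points within $\mu/8$ of some $(X_S,0)$ with $S$ kept.

**Lemma 4.** *One can compute in polynomial time a moderate $\gamma$ and a network $W:R^\nu\to R^\nu$ such that $W$ has a moderate bound, $W=0$ on $U$, and $\|H-W\|\ge3\gamma/4$ outside $U$.*

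**Proof.** We first construct a map $h$ that has only the kept zeros. Let $\theta(X)$ be $1$ within $\mu/4$ of a cancelled $X_S$, be $0$ at distance $\mu/2$ or more from all of these, and be linear in the distance in between. Let $\psi(X)=\min\{1,(\|X\|-\Lambda-2)^+\}$. Define

$$h(X,t)=\begin{cases}(F(X),\ t-2\theta(X)),& t\le1,\\ P_{t-2}(X)+(\psi(X)F(X),\,0),&2\le t\le8,\\ (F(X),\ t),&t\ge9,\end{cases}$$

and interpolate linearly in $t$ on $[1,2]$ and $[8,9]$. Put $\gamma=\rho/(128\Lambda)$. We claim that $\|h\|\ge\gamma$ outside $U$.

Suppose $t\le1$. We may assume $\|F(X)\|\le\rho$, so that (4) applies. If its ray $S$ is cancelled, the last coordinate of $h$ is at most $-1$. If $S$ is kept, then $h=(J_S(X-X_S),t)$, which has norm at least $\mu/(8\Lambda)$ outside $U$.

Suppose $1\le t\le2$. If $\theta(X)=0$, the last coordinate of $h$ is $1$. Otherwise $\psi=0$, $\|F\|\le\Lambda$ and $P_0=\kappa(F/\rho)$ at $X$, and there are three cases.

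- If $\|F\|\le\rho/4$, then $\theta=1$, and the last coordinate of $h$ is at most $-1/2$.
- If $\|F\|>\rho/4$ and $2-t\ge1/(32\Lambda)$, the first $\nu-1$ coordinates of $h$ form a multiple of $F$ with coefficient at least $2-t$. So $\|h\|\ge\gamma$.
- If $2-t<1/(32\Lambda)$, then $\|h-P_0\|\le1/16$. So $\|h\|\ge1/16$.

For $2\le t\le8$, either $\psi=0$ and $\|h\|\ge1/8$, or the last coordinate is $1$. For $t\ge8$ the last coordinate is at least $1$. This proves the claim.

Let $V=H-h$. It vanishes within $\mu/4$ of each kept zero. It depends only on $t$ for $\|X\|\ge\Lambda+3$, depends only on $X$ for $t\le1$, and vanishes for $t\ge9$. Hence $V$ is unchanged if each coordinate of its argument is first truncated to $[-\Lambda-9,\Lambda+9]$. It follows that $V$ has a moderate bound and a moderate Lipschitz constant $K$.

It remains to approximate $V$ by a network. We use the sampling device of [3, 5], with a median in place of an average. Choose a moderate power of two $\eta$ with $\eta\le\mu/8$ and $(K+1)\eta\le\gamma/4$. Put $\delta=\eta/(4\nu+4)$.

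A network can extract the binary digits of a bounded number one at a time, using the ramp $\min\{1,(\cdot)^+/\delta\}$ for each comparison. This rounds the number down to a multiple of $\eta$ correctly, unless it lies within $\delta$ of such a multiple. From the digits of a grid point, a Boolean circuit of polynomial size computes $V$, rounded towards zero to multiples of $\eta$. (For irrational data, use a table.)

Given a truncated input $x$, do this at each of the points $x+i\eta e/(2\nu+1)$, for $i=0,\dots,2\nu$. Let $W$ be the coordinatewise median of the results. Each coordinate of $x$ spoils at most one sample, since $2\delta<\eta/(2\nu+1)$. So at least $\nu+1$ samples give rounded values of $V$ at grid points within $\eta$ of $x$. Each coordinate of the median lies between the least and greatest of these correct values. Thus $\|W-V\|\le\gamma/4$ everywhere, and $W=0$ on $U$. ∎

Writing gates as complementarity conditions is standard; see [14, 16]. Here we also need the network to act at the covering vector, and to switch itself off at the right-hand sides in (3).

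**Lemma 5.** *There is a completion, with a covering vector, whose rays are in index-preserving one-to-one correspondence with the kept rays. If the data are rational and only the primary ray is kept, it can be computed in polynomial time.*

**Proof.** Let $M'=\mathrm{diag}(M,I)$ and $d'=(d,e)$, both of order $\nu$. Let $x_0=(d,0)$, the zero of $H$ belonging to the primary ray. By (2), for any $v\in R^\nu$ the solutions $z'$ of $\mathrm{LCP}(M',d'+v)$ correspond one-to-one to the solutions $\xi$ of

$$H(x_0+\xi)=v,\qquad\text{through}\quad \xi=(M'-I)z'+v. \tag{6}$$

Rewrite the network $\xi\mapsto W(x_0+\xi)$ so that its gates have the form

$$u_i=\big(\ell_i(\xi,u_1,\dots,u_{i-1})-b_i\big)^+,\qquad b_i\ge0, \tag{7}$$

with $\ell_i$ linear. This is done gate by gate, using $(\ell+c)^+=\ell+c+(-\ell-c)^+$ whenever the constant term $c$ is positive. The coefficients keep polynomial length. At $\xi=0$ all the gates and outputs vanish, so the outputs are linear forms $o_j(\xi,u)$.

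Put $\alpha=\gamma/4$. Raise each threshold $b_i$ by a positive amount, so small that every output changes by less than $\alpha$ for all $\xi$. A moderate bound on the increments suffices. Choose them in order, avoiding finitely many values each time, so that no gate is exactly at its threshold at a kept zero. If only $x_0$ is kept, this last condition is automatic.

Let $\beta>\alpha$ be a moderate bound on the new outputs. For each $j$ add four gates,

$$g_j^1=(o_j-\alpha)^+,\quad g_j^2=(o_j-\beta)^+,\quad g_j^3=(-o_j-\alpha)^+,\quad g_j^4=(-o_j-\beta)^+, \tag{8}$$

and put

$$v_j=g_j^1-g_j^2-g_j^3+g_j^4. \tag{9}$$

As a function of $\xi$, this $v$ is within $\gamma/2$ of $W(x_0+\xi)$. When $x_0+\xi\in U$, all the gates (8) are strictly below their thresholds, and $v=0$.

The $z$-variables of the completion are $(z',u,g)$. Regard $v$ and $\xi$ as the linear forms in these variables given by (9) and (6). The first $\nu$ rows of $\hat M$ are the forms $M'z'+v$. Each gate $u=(\ell-b)^+$ of (7) or (8) contributes the row $u-\ell$. With right-hand side $b$, feasibility and complementarity for this row say exactly that $u=(\ell-b)^+$. The leading block of $\hat M$ is $M$. Let $\hat d>0$ consist of $d'$ followed by the thresholds, and let $r=e$.

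Consider the right-hand side $(0,cr)$, where $c$ is $0$ or $1$. All thresholds are now equal to $c$. So in any solution $g^1=g^2$ and $g^3=g^4$, which gives $v=0$. Since $M$ is $R_0$, it follows that $z'=0$, and so $\xi=0$. The gates then vanish one after another. Thus $\hat M$ is $R_0$, and $(\hat M,r)$ is a completion by Lemma 1.

Now consider the right-hand side $\hat d$. By (6), its solutions correspond to the $\xi$ for which $H(x_0+\xi)$ equals the output (9). By Lemma 4 there are none with $x_0+\xi\notin U$. In $U$ the output is zero, so the solutions are precisely the kept zeros.

At the solution belonging to $S$, no gate is at its threshold, and $g=0$. The principal submatrix on its support is therefore block triangular. Its diagonal blocks are $M_{SS}$ and a triangular matrix with unit diagonal. So the solution is non-degenerate, with index $\iota_S$. ∎

**Proof of Theorems 1(b) and 2(b).** For Theorem 1(b), choose any covering vector. Match positive secondary rays to negative ones by single arcs, until one kind is used up. This leaves $|\deg M-1|$ secondary rays, all of one sign, and Lemma 5 applies. If $\deg M\ge1$, none of them is negative, so Lemke's algorithm succeeds by Lemma 2. Theorem 2(b) is Lemma 5 with every secondary ray cancelled. ∎

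## 4. A Class of Matrices

We now compare removing rays with restarting from them. Todd's system [23] is

$$w=Mz+q+ez_0,\qquad w_0=k-z_0-e^Tz, \tag{10}$$

with all variables non-negative. Here $k$ exceeds $z_0+e^Tz$ at every basic solution of the first equation. We assume that $q$ is in general position and that (10) is non-degenerate.

A complementary solution of (10) is *desirable* if $z_0=0$ and *undesirable* if $w_0=0$. The graph $G_i$ consists of the pivots between basic solutions that are complementary except possibly in pair $i$. Todd's Algorithm 1 starts from the undesirable solution with $z=0$, and searches its component in $G_0\cup\dots\cup G_n$. It succeeds if this component contains a desirable solution [23, Theorem 1].

Like [23], we use the theorem of Fiedler and Pták [7]. For a square matrix $Z$ with non-positive off-diagonal entries, the following are equivalent: $Zx>0$ for some $x>0$; all principal minors of $Z$ are positive; $Z$ has a non-negative inverse.

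Let $\Delta(M)$ consist of $\emptyset$ and all sets $S$ for which $-M_{SS}$ has positive principal minors. This family is closed under taking subsets.

**Theorem 3.** *Let $M$ be an $R_0$-matrix with non-negative off-diagonal entries.*

a) *Every $d>0$ is a covering vector, and its rays are the members of $\Delta(M)$. Hence*

$$\deg M=\sum_{S\in\Delta(M)}(-1)^{|S|}. \tag{11}$$

b) *Under the non-degeneracy assumptions above, Algorithm 1 solves (1) if the sum (11) is non-zero. It also does so if (1) has a solution with support in $\Delta(M)$.*

**Proof.** A solution of $\mathrm{LCP}(M,d)$ with support $S$ has $-M_{SS}z_S=d_S>0$ and $z_S>0$. So $S\in\Delta(M)$. Conversely, for $S\in\Delta(M)$ we have $z_S=(-M_{SS})^{-1}d_S>0$, and $w_j\ge d_j>0$ for $j\notin S$. This solution is non-degenerate, with index $(-1)^{|S|}$. This proves (a).

For (b), take $d=e$. By the choice of $k$, the undesirable solutions are the points where the half-lines of Lemma 2 meet $w_0=0$. The one belonging to $S$ has as basic variables $z_0$, the $z_i$ with $i\in S$, and the $w_j$ with $j\notin S$. For $i\in S$, the bases for $S$ and $S\setminus\{i\}$ differ only by exchanging $z_i$ and $w_i$. They are therefore adjacent in $G_i$. It follows that all undesirable solutions lie in the starting component.

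If the degree is non-zero, the paths of Lemma 2 cannot match all the rays with one another. So some path of $G_0$ joins an undesirable solution to a desirable one. If instead (1) has a solution with support $S\in\Delta(M)$, then $L_S$ itself supplies such a path. ∎

For the matrices of [23, Theorem 4], $\Delta(M)$ contains every set. So (b) includes that theorem for Algorithm 1, without its scaling conditions.

Lemke's algorithm behaves very differently. Suppose that $M$ also has negative diagonal, and that $q\not\ge0$. The first pivot makes some $w_i$ zero. Increasing $z_i$ then increases $z_0$ and every other $w_j$, so the algorithm stops at once on the ray $\{i\}$. This happens for every $d>0$.

For a graph $\Gamma$ with adjacency matrix $A$, put $M_\Gamma=2A-I$. This is an $R_0$-matrix. Indeed, in a non-zero solution for $q=0$, the smallest positive $z_i$ would equal twice the sum of its neighbours, which is either $0$ or at least $2z_i$. The members of $\Delta(M_\Gamma)$ are the independent sets of $\Gamma$, since an edge gives the minor $-3$.

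Let $\phi$ be a formula in conjunctive normal form, with $\#\phi$ satisfying assignments. By adding a variable fixed by a unit clause, we may suppose that the number of variables is even. Form a graph $\Gamma(\phi)$ with a triangle $x,\bar x,x^\circ$ for each variable, and a vertex for each clause joined to its literals. A gadget of this kind was used in [19] to show that Euler characteristics are hard to compute.

**Lemma 6.** *$\deg M_{\Gamma(\phi)}=\#\phi$. If $q$ is positive on the triangles and negative on the clauses, every solution of $\mathrm{LCP}(M_{\Gamma(\phi)},q)$ yields a satisfying assignment.*

**Proof.** An independent set consists of a set $T$ with at most one vertex from each triangle, together with any set of clauses not adjacent to $T$. The terms of (11) for a given $T$ cancel unless its literals satisfy every clause. If a variable is left unassigned, the choices with and without $x^\circ$ cancel. Each satisfying assignment contributes $+1$.

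In a solution, a triangle vertex $i$ in the support has $z_i=q_i+2\sum_{j\sim i}z_j$, which exceeds every neighbouring $z_j$. So the support contains at most one vertex of each triangle. The row of a clause can be non-negative only if one of its literals is in the support. ∎

Thus these problems are solvable exactly when $\phi$ is satisfiable, and Algorithm 1 solves them whenever they are solvable.

**Theorem 4.**

a) *If every matrix $M_\Gamma$ of degree one has a ray-free completion of length polynomial in its order, then the polynomial hierarchy collapses to $\Sigma_2^p$.*

b) *If every $\#P$ function has circuits of polynomial size, then every rational $R_0$-matrix of degree one has a ray-free completion of length polynomial in its encoding length.*

**Proof.** By (11), adding a disjoint edge to a graph negates its degree. The join of two graphs has degree one less than the sum of their degrees.

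Given $\phi$ and an integer $j\ge0$, let $\phi_j$ be a formula saying that a binary number is less than $j$, so that $\#\phi_j=j$. Add a disjoint edge to $\Gamma(\phi_j)$, take the join with $\Gamma(\phi)$, and add another disjoint edge. The resulting graph $\Gamma$ satisfies

$$\deg M_\Gamma=1+j-\#\phi.$$

If $\#\phi=j$, the hypothesis of (a) and Theorem 2(a) give a pairing of polynomial size of all the secondary rays of $(M_\Gamma,e)$. Conversely, any such pairing shows that $\#\phi=j$, because it has as many sources as sinks.

Whether a circuit defines such a pairing is a polynomial-time condition on each node. Predecessors and successors must agree, the sources must be the non-empty independent sets of even size, and the sinks must be those of odd size. Hence the relation $\#\phi=j$ is in $\Sigma_2^p$. By guessing all oracle answers together with their circuits, we obtain $P^{\#P}\subseteq\Sigma_2^p$. The polynomial hierarchy lies in $P^{\#P}$ by Toda's theorem [22], and (a) follows. (A similar argument is used against combinatorial interpretations in [12].)

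For (b), take $d=e+(\varepsilon,\dots,\varepsilon^n)$. This is generic for a suitable $\varepsilon>0$ of polynomial length. The number of secondary rays of a given sign that precede $S$ in lexicographic order is a $\#P$ function. With binary search, a circuit of polynomial size can therefore match the $j$th positive secondary ray to the $j$th negative one. Now apply Theorem 2(b). ∎

By part (b), an unconditional version of the lower bound would prove that $\#P$ has no circuits of polynomial size.

## 5. Reformulation as a Bimatrix Game

A ray-free completion turns (1) into a symmetric game, by a reduction of the kind given in [1]. Divide each row of $\hat M$ and of $(q,kr)$ by the corresponding entry of $\hat d$, obtaining $\tilde M$ and $\tilde q$. Consider the symmetric game with loss matrix

$$\begin{pmatrix}\tilde M&\tilde q\\0&0\end{pmatrix}. \tag{12}$$

More generally, an *efficient reformulation* of a class of problems consists of two polynomial-time algorithms. The first maps each problem in the class to a rational bimatrix game. The second recovers a solution from the problem and any rational equilibrium of that game.

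**Theorem 5.**

a) *Let $M$ be an $R_0$-matrix of degree one, and form (12) from a ray-free completion. For each $q$ and all large $k$, the symmetric equilibria of (12) correspond one-to-one to the solutions of (1).*

b) *Unless the polynomial hierarchy collapses, the problems $\mathrm{LCP}(M_\Gamma,q)$ with $\deg M_\Gamma=1$ have no efficient reformulation.*

**Proof.** Let $(x,\tau)$ be a symmetric equilibrium with expected loss $\lambda$. The last row gives $\lambda\le0$. If $\tau=0$, then $x$ is a non-zero solution of $\mathrm{LCP}(\hat M,-\lambda\hat d)$, which is impossible. So $\tau>0$ and $\lambda=0$, and $x/\tau$ solves $\mathrm{LCP}(\hat M,(q,kr))$. Conversely, each solution $\hat z$ gives the equilibrium $(\hat z,1)/(1+e^T\hat z)$. Now (a) follows from (3).

For (b), suppose there is a reformulation. Run it, within its time bounds, on the problem of Lemma 6, with each $q_i=\pm1$. A *refutation* of $\phi$ is either a failure to produce a game, or an equilibrium of polynomial length from which no solution is recovered. Every rational bimatrix game has an equilibrium of polynomial length, so every unsatisfiable formula has a refutation. A formula with $\#\phi=1$ has none, since its matrix has degree one.

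The random reduction of Valiant and Vazirani [25] produces from $\phi$ a polynomially long list of formulas. If $\phi$ is unsatisfiable, all of them are. Otherwise, with probability at least $2/3$, one of them has exactly one satisfying assignment. Asking for a refutation of each formula is thus an Arthur–Merlin protocol for unsatisfiability. By [2], such a protocol collapses the hierarchy. ∎

## Discussion

There are two things that artificial variables can do with secondary rays:

a) remove them, so that a single path must end in a solution;

b) keep them as undesirable solutions and restart from them, as in [23].

For $R_0$-matrices, Theorems 1 and 2 describe the reach of (a). The degree decides whether it is possible. The complexity of pairing off the rays decides its cost, up to a polynomial. The geometry of the complementary cones adds no further obstacle.

Theorems 3 and 4 support Todd's case for (b). On the matrices $M_\Gamma$ of degree one, his algorithm needs a single artificial pair. For the same matrices, (a) needs borders of superpolynomial length unless the polynomial hierarchy collapses. This comparison concerns the size of the formulation; we claim no polynomial bound on the number of pivots for either method.

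Two questions remain open. Our lower bound is on encoding length, and we do not know whether polynomially many artificial pairs could suffice if arbitrary real entries were allowed. We have also left aside matrices that are not $R_0$. For these, the natural aim would be to remove every secondary ray that does not prove infeasibility.
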